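\documentclass[letterpaper,11pt,reqno]{amsart}
\usepackage{amssymb,enumitem,hyperref}
\DeclareMathOperator\per{per}
\DeclareMathOperator\Var{Var}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\begin{document}
\title[Sharp weighted de Finetti bounds]{Sharp de Finetti bounds for weighted exchangeable sequences with prescribed weight ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Motivated by Tang's finite de Finetti bounds, we ask how far the first $k\ge2$ terms of a finite or infinite weighted exchangeable sequence can be from every mixture of weighted i.i.d.\ sequences. Suppose that the alphabet has at most $c$ letters, $2\le c\le\infty$, and that the $i$-th weight function has infimum-to-supremum ratio at least $r_i>0$, where $r_1\le\dots\le r_k$. We prove that the worst-case total variation distance is, up to universal constants,
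\[
\min\Bigg\{1,\ \frac{\sum_{j=2}^k \min(j-1,\sqrt c)/r_j}{\sum_{i>k}r_i}\Bigg\}.
\]
We also find the sharp constant for sequences of length $n$ on an unrestricted alphabet, when $r_i=\alpha$ for $i\le k$ and $r_i=\beta$ for $i>k$. The worst-case distance is then $1-\exp\big(-\frac{(1+\alpha\beta)^2}{8\alpha\beta}\frac{k^2}{n}\big)+O_{\alpha,\beta}(k^{3/2}/n)$.
\end{abstract}

\maketitle

\section{Introduction}

An infinite exchangeable sequence on a Polish space is a mixture of i.i.d.\ sequences. For a sequence of finite length $n$ this holds only approximately. Diaconis and Freedman \cite{DF80} showed that its first $k$ terms are within $k(k-1)/(2n)$ of such a mixture in total variation, and within $ck/n$ if the alphabet has $c$ letters. Stam's entropy bound \cite{Stam78} and Pinsker's inequality improve the second estimate to $O(\sqrt c\,k/n)$. See \cite{GJK24,JGK24} for this line of work, \cite{HNW24} for noisy sequences, and \cite{JWX26} for a quantum analogue of the square root.

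Weighted exchangeability arose in the theory of extremal families \cite{Lau88} and in conformal prediction under covariate shift \cite{TBCR19}. A law is $\lambda$-exchangeable if it is a symmetric measure multiplied by $\prod_i\lambda_i(x_i)$. The role of i.i.d.\ sequences is played by \emph{weighted i.i.d.}\ sequences, whose terms are independent with laws proportional to $\lambda_i\,d\mu$ for a common measure $\mu$. Suppose that
\begin{equation}\label{eq:ratio}
\frac{\inf \lambda_i}{\sup\lambda_i}\ge r_i>0\quad\text{for all } i,
\end{equation}
and put $S:=\sum_{i>k}r_i$. The following is known in terms of these ratios.
\begin{itemize}[itemsep=3pt]
\item Barber, Cand\`es, Ramdas and Tibshirani \cite{BCRT24} proved that an infinite $\lambda$-exchangeable sequence is a mixture of weighted i.i.d.\ sequences if $\sum_i r_i=\infty$. For two letters, with equality in \eqref{eq:ratio}, Lauritzen \cite{Lau88} had shown that this condition is necessary and sufficient.
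\item Tang \cite[Theorem 4.1]{Tang} used thinning to approximate the first $k$ terms of a finite sequence with error at most
\begin{equation}\label{eq:tang}
\frac{1-e^{-S}}{S}\sum_{1\le i<j\le k}\frac1{\max(r_i,r_j)}\ \le\ \frac{k(k-1)}{2S\min_{i\le k}r_i}.
\end{equation}
The form on the left is the one obtained in the proof of that theorem.
\item For $c$ letters, \cite[Theorem 3.2]{Tang} gives a bound with two terms. The first is of order $(ck/n)\prod_{i\le k}r_i^{-1}$. The second does not decrease with $n$, and vanishes only if $r_i=1$ for all $i>k$.
\end{itemize}
The only lower bounds discussed in \cite{Tang} are those of the exchangeable case, and the sharp dependence on the ratios is left open there. Also, if $r_i\equiv r<1$, the bounds in \cite{Tang} tend to zero only for $k=o(\sqrt n)$, even on two letters.

We determine the best bound that can be stated in terms of the ratios and the alphabet size. Let $\Delta_{c,k}(r)$ be the worst-case error under \eqref{eq:ratio} on at most $c$ letters, and order the first $k$ coordinates so that $r_1\le\dots\le r_k$. For all $k\ge 2$ and $2\le c\le\infty$, and for sequences of any finite or infinite length $n\ge k$, we prove
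\begin{equation}\label{eq:main}
10^{-10}\min\Big\{1,\frac\Psi S\Big\}\le\Delta_{c,k}(r)\le 6\min\Big\{1,\frac\Psi S\Big\},
\qquad \Psi:=\sum_{j=2}^k\frac{\min(j-1,\sqrt c)}{r_j}.
\end{equation}
We have not tried to optimize the two constants.

If $c\ge(k-1)^2$, then $\Psi$ is the sum in \eqref{eq:tang}. So on large alphabets the thinning estimate, capped at $1$, has the right order for \emph{every} sequence of ratios. On small alphabets it can be improved by an unbounded factor. For instance, if $r_i\equiv r$ and $k\le n/2$, the error has order
\[
\min\Big\{1,\frac{k\min(k,\sqrt c)}{r^2n}\Big\}.
\]
For fixed $r$ and finite $c$, this tends to zero exactly when $k=o(n)$. We show by an example that the mixtures constructed in \cite{Tang} do not cover this whole range.

Our second result identifies the constant when $c=\infty$, $r_i=\alpha$ for $i\le k$, and $r_i=\beta$ for $k<i\le n$:
\begin{equation}\label{eq:sharpintro}
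\Delta_{\infty,k}(r)=1-\exp\Big(-\frac{\kappa k^2}{2n}\Big)+O_{\alpha,\beta}\Big(\frac{k^{3/2}}n\Big),
\qquad \kappa:=\frac{(1+\alpha\beta)^2}{4\alpha\beta}.
\end{equation}
Thus for fixed $\alpha,\beta$ and $1\ll k\ll\sqrt n$, the bound \eqref{eq:tang} can be multiplied asymptotically by $(1+\alpha\beta)^2/4$, and by nothing smaller.

Section \ref{sc2} collects definitions and facts about weighted urns. The upper bound in \eqref{eq:main} is proved in Section \ref{sc3}. Section \ref{sc4} contains the examples that match it, and the extension to infinite sequences. Section \ref{sc5} proves \eqref{eq:sharpintro}.

\section{Background on weighted urns}\label{sc2}

Let $\mathcal X$ be a Polish space, whose points we call letters. Weight functions on $\mathcal X$ are measurable, positive, and bounded away from $0$ and $\infty$. We write $[n]=\{1,\dots,n\}$ and $(n)_j=n(n-1)\cdots(n-j+1)$, and $e_j$ is the $j$-th elementary symmetric polynomial. The total variation distance is $|P-Q|_{TV}=\sup_A|P(A)-Q(A)|$.

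\begin{definition}\label{def}
Let $\lambda=(\lambda_1,\dots,\lambda_n)$ be weight functions, and let $2\le k\le n$.
\begin{enumerate}[itemsep=3pt]
\item A law $P_n$ on $\mathcal X^n$ is $\lambda$-exchangeable if $\overline P_n(dx):=P_n(dx)/\prod_i\lambda_i(x_i)$ is invariant under permutations of the coordinates. Its marginal on the first $k$ coordinates is denoted by $P_k$.
\item For a finite measure $\mu\ne0$, let $T_i\mu$ be the probability measure proportional to $\lambda_i\,d\mu$. The law $\otimes_{i\le k}T_i\mu$ is called weighted i.i.d. Set
\[
d_k(P_n):=\inf\{|P_k-Q|_{TV}: Q\text{ is a mixture of weighted i.i.d.\ laws}\}.
\]
\item For $r\in(0,1]^n$ and $c\in\{2,3,\dots,\infty\}$, let $\Delta_{c,k}(r)$ be the supremum of $d_k(P_n)$ over all $\mathcal X$ with at most $c$ letters, all $\lambda$ satisfying \eqref{eq:ratio}, and all $\lambda$-exchangeable $P_n$. For $c=\infty$, every Polish space is allowed.
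\end{enumerate}
\end{definition}

These notions do not change if $\lambda_i$ is multiplied by a constant. The quantity $\Delta_{c,k}(r)$ is nondecreasing in $c$ and $k$, nonincreasing in each $r_i$, and symmetric in $r_1,\dots,r_k$. From now on we assume $r_1\le\dots\le r_k$ and write $w_j:=1/r_j$. The numbers $S$ and $\Psi$ are as in the introduction, with $\Psi/0=\infty$.

An \emph{urn} is a collection of balls carrying letters $x_1,\dots,x_n$, which may repeat. The \emph{urn law} is the law of $(x_{\sigma(1)},\dots,x_{\sigma(n)})$, where the permutation $\sigma$ has probability proportional to $\prod_i\lambda_i(x_{\sigma(i)})$. It is clearly $\lambda$-exchangeable.

\begin{proposition}[{\cite[Proposition 2.2]{Tang}; see also \cite{BCRT24}}]\label{prop:urn}
Given its empirical measure, a finite $\lambda$-exchangeable sequence has the urn law of its own values.
\end{proposition}

By convexity, upper bounds may therefore be proved one urn at a time. The measures $\mu$ that we use are explicit measurable functions of the urn.

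Given balls with letters $y_1,\dots,y_N$ and a set $L$ of at most $N$ indices, we call $(I_i)_{i\in L}\in[N]^L$ a \emph{weighted sample without replacement} if its law is proportional to
\[
\prod_{i\in L}\lambda_i(y_{I_i})\cdot 1(\text{the }I_i\text{ are distinct}).
\]
The next lemma is a known consequence of the Heilmann--Lieb theory \cite{HL72,COSW04}. We include a proof by the standard exchange along alternating paths.

\begin{lemma}\label{lem:var}
In a weighted sample without replacement, the number $Y$ of sampled balls in any fixed set of balls satisfies $\Var Y\le\E Y$.
\end{lemma}
\begin{proof}
Let $Z_E$ be the total weight of the injections $L\to[N]$ that avoid the set $E$. It suffices to prove $Z_\emptyset Z_{\{a,b\}}\le Z_{\{a\}}Z_{\{b\}}$ for $a\ne b$. Indeed, this says that the inclusion indicators of $a$ and $b$ have nonpositive covariance.

Take injections $f,g$, with $g$ avoiding $a$ and $b$, and superpose them as matchings between $L$ and $[N]$. The component of $a$ is an alternating path starting at $a$, possibly with no edge. Every other ball on this path is entered by a $g$-edge, so $b$ is not on it. Exchanging $f$ and $g$ along the path gives injections $f'$ avoiding $a$ and $g'$ avoiding $b$, with the same product of weights. The map $(f,g)\mapsto(f',g')$ is injective, because a second exchange on the component of $a$ restores $(f,g)$.
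\end{proof}

\section{An upper bound}\label{sc3}

In this section we prove the right half of \eqref{eq:main}. After thinning, we treat the $\sqrt c$ coordinates with the smallest ratios by counting collisions. The other coordinates are treated by an entropy estimate, in which the urn is first depleted by the expected sample.

\begin{theorem}\label{thm:upper}
For $2\le k\le n<\infty$, $2\le c\le\infty$ and $r\in(0,1]^n$ with $r_1\le\dots\le r_k$,
\[
\Delta_{c,k}(r)\le 6\Psi/S.
\]
\end{theorem}
\begin{proof}
Normalize the weights so that $r_i\le\lambda_i\le1$.

\emph{Step 1: thinning.} This step is from \cite[Section 4]{Tang}, and the rejection scheme appears in \cite[Section 5.4]{BCRT24}. Given $X\sim P_n$, retain each $i>k$ independently with probability $r_i/\lambda_i(X_i)$. Let $A$ be the retained set, and let $m=|A|$. The joint law of $(X,A)$ is
\[
\prod_{i\le k}\lambda_i(x_i)\prod_{i\in A}r_i\prod_{i>k,\,i\notin A}(\lambda_i(x_i)-r_i)\ \overline P_n(dx).
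\]
Integrating out the rejected coordinates shows that, given $A$, the sequence $(X_i)_{i\in[k]\cup A}$ is weighted exchangeable with weights $\lambda_1,\dots,\lambda_k,1,\dots,1$. Each retention probability is at least $r_i$, so
\begin{equation}\label{eq:thin}
\E\frac1{m+1}=\int_0^1\E t^m\,dt\le\int_0^1e^{-(1-t)S}\,dt\le\frac1S.
\end{equation}
Condition on $A$ and on the urn $y_1,\dots,y_{k+m}$ of these coordinates. By Proposition \ref{prop:urn}, the conditional law $P$ of $(X_1,\dots,X_k)$ is that of the letters in a weighted sample without replacement. In view of \eqref{eq:thin}, it is enough to find $\mu$ such that
\begin{equation}\label{eq:goal}
|P-\otimes_{i\le k}T_i\mu|_{TV}\le\frac{6\Psi}{m+1}.
\end{equation}

\emph{Step 2: the smallest ratios.} Put
\[
\ell=\min(k,\lceil\sqrt c\,\rceil),\qquad L=\{\ell+1,\dots,k\},\qquad\theta=\frac1{m+1}\sum_{j\in L}w_j .
\]
Let $(I_j)_{j\in L}$ be a weighted sample without replacement from the whole urn. Independently of it and of each other, choose $I_i$ with probability proportional to $\lambda_i(y_{I_i})$ for $i\le\ell$. Let $P'$ be the law of the letters $X'_j:=y_{I_j}$, $j\le k$.

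Given all the other labels, $I_j$ has at least $m+1$ possible values. Hence for each $j\le k$ and each ball $b$,
\begin{equation}\label{eq:oneball}
\PP(I_j=b\mid I_i,\ i\ne j)\le\frac{w_j}{m+1}.
\end{equation}
Conditioning on all $k$ labels being distinct turns $P'$ into $P$. A union bound over the pairs $i<j$ with $i\le\ell$ gives
\begin{equation}\label{eq:peel}
|P-P'|_{TV}\le\frac1{m+1}\sum_{j\le\ell}(j-1)w_j+\ell\theta .
\end{equation}
Let $N(x)$ be the number of balls with letter $x$. If $\ell=k$, then \eqref{eq:peel} proves \eqref{eq:goal} with $\mu=N$. If $\theta>1/2$, then \eqref{eq:goal} is trivial. So assume that $\ell<k$, which forces $c<\infty$, and that $\theta\le1/2$.

\emph{Step 3: the remaining coordinates.} For each letter $x$ in the urn, let $Y_x$ be the number of $j\in L$ with $X'_j=x$. Define
\begin{equation}\label{eq:mu}
\mu(x):=N(x)-\E Y_x .
\end{equation}
By \eqref{eq:oneball}, $\E Y_x\le\theta N(x)$. Thus $(1-\theta)N\le\mu\le N$ and $\E Y_x\le2\theta\mu(x)$.

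Fix $j\in L$. Given the other letters in $L$, the law $p_j$ of $X'_j$ is proportional to $\lambda_j(x)N_j(x)$, where $N_j(x):=N(x)-Y_x+1(X'_j=x)$. Note that $\sum_xN_j(x)\ge m+1$. For vectors $u\ge0$ and $v>0$ with sums $U,V>0$, the relative entropy satisfies
\[
U\,D\Big(\frac uU\,\Big\|\,\frac vV\Big)\le\sum_x\Big(u_x\log\frac{u_x}{v_x}-u_x+v_x\Big)\le\sum_x\frac{(u_x-v_x)^2}{v_x},
\]
because $U\log(U/V)\ge U-V$ and $\log z\le z-1$. Taking $u=\lambda_jN_j$ and $v=\lambda_j\mu$, we get
\[
D(p_j\,\|\,T_j\mu)\le\frac{w_j}{m+1}\sum_x\frac{(N_j(x)-\mu(x))^2}{\mu(x)}.
\]
By Lemma \ref{lem:var},
\[
\E(N_j(x)-\mu(x))^2\le2\Var Y_x+2\PP(X'_j=x)\le4\E Y_x\le8\theta\mu(x).
\]
Let $P'_L$ be the marginal of $P'$ on $L$. The subadditivity of entropy under a product measure \cite[Theorem 4.10]{BLM13} is the first inequality in
\[
D\big(P'_L\,\|\otimes_{j\in L}T_j\mu\big)\le\sum_{j\in L}\E\, D(p_j\,\|\,T_j\mu)\le8c\theta^2.
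\]
Pinsker's inequality now gives $|P'_L-\otimes_{j\in L}T_j\mu|_{TV}\le2\sqrt c\,\theta$.

\emph{Step 4: conclusion.} For $i\le\ell$ we have $T_i\mu\ge(1-\theta)T_iN$, so $|T_iN-T_i\mu|_{TV}\le\theta$. Together with \eqref{eq:peel} and Step 3, this yields
\[
|P-\otimes_{i\le k}T_i\mu|_{TV}\le\frac1{m+1}\Big(\sum_{j\le\ell}(j-1)w_j+(2\ell+2\sqrt c)\sum_{j\in L}w_j\Big).
\]
Since $\ell\le2\sqrt c$ and $\Psi=\sum_{j\le\ell}(j-1)w_j+\sqrt c\sum_{j\in L}w_j$, we obtain \eqref{eq:goal}.
\end{proof}

The correction in \eqref{eq:mu} cannot be omitted. Take an urn with $n/2$ zeros and $n/2$ ones. Let $\lambda_i(0)=1/2$ and $\lambda_i(1)=1$ for $i\le k$, and let $\lambda_i\equiv1$ for $i>k$. Both constructions in \cite{Tang} then produce i.i.d.\ Bernoulli$(2/3)$ variables. On the other hand, with $Y'=X_2+\dots+X_k$,
\[
\PP(X_1=1\mid X_2,\dots,X_k)-\frac23=\frac{2(k-1)-4Y'}{3(3n/2-Y'-k+1)}.
\]
Let $n^{2/3}\ll k\ll n$. This identity first gives $\E Y'\sim 2k/3$, and then
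\[
\E(X_1+\dots+X_k)-\frac{2k}3\sim-\frac{4k^2}{27n}.
\]
The shift is much larger than $\sqrt k$. By Lemma \ref{lem:var} and Chebyshev's inequality, the error of the Bernoulli$(2/3)$ approximation tends to $1$. The error in Theorem \ref{thm:upper} is $O(k/n)$.

\section{A matching lower bound}\label{sc4}

We now construct weights and urns for which no mixture does better than Theorem \ref{thm:upper} by more than a constant factor.

\begin{theorem}\label{thm:lower}
For $2\le k\le n<\infty$, $2\le c\le\infty$ and $r\in(0,1]^n$ with $r_1\le\dots\le r_k$,
\[
\Delta_{c,k}(r)\ge10^{-10}\min\{1,\Psi/S\}.
\]
\end{theorem}

Many dyadic ranges of $j$ may contribute equally to $\Psi$. We give each range its own class of letters, and test all the classes at once. The test is a conditional form of the birthday argument in \cite[Section 4]{DF80}.

\begin{lemma}\label{lem:test}
Let a finite alphabet be partitioned into a class $B_0$, which may be empty, and classes $B_s$, $s\ge1$, of sizes $c_s\ge1$. Assume that $\lambda_1,\dots,\lambda_k$ are constant on each class. Let $Y_s$ be the number of $i\le k$ with $X_i\in B_s$. Let $D$ be the event that no letter outside $B_0$ occurs twice among $X_1,\dots,X_k$, and put
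\[
\pi:=\prod_{s\ge1}\frac{(c_s)_{Y_s}}{c_s^{Y_s}}.
\]
Then $\E_Q[1_D\,g]\le\E_Q[\pi g]$ for every mixture $Q$ of weighted i.i.d.\ laws and every function $g\ge0$ of $(Y_s)$.
\end{lemma}
\begin{proof}
We may take $Q=\otimes_iT_i\mu$. Given the class of each coordinate, the coordinates are independent, and those in $B_s$ have the common law $\nu=\mu(\cdot\mid B_s)$. The probability that $y$ draws from $\nu$ are distinct is $y!\,e_y(\nu)$. By Maclaurin's inequality, this is at most $(c_s)_y/c_s^y$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Steps 1--4 show that
\begin{equation}\label{eq:small}
\Delta_{c,k}(r)\ge10^{-6}\,\Psi/S\qquad\text{if }\Psi\le S/400,
\end{equation}
and Step 5 removes the restriction.

\emph{Step 1: urns with rare letters.} The alphabet consists of $0$ and some other letters, called rare. Let $\lambda_i(0)=1$ for all $i$. On the rare letters, let $1\le\lambda_i\le w_i$ for $i\le k$, and $\lambda_i=r_i$ for $i>k$. Then \eqref{eq:ratio} holds. The urn has $M\le S/2$ rare balls, labelled $1,\dots,M$, and $n-M$ zeros, all labelled $0$. We write $\lambda_i(b)$ for the weight of the letter on ball $b$.

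Let $P_n$ be the urn law and $I_i$ the label in position $i$. Let $Y$ be the number of nonzero labels among $I_1,\dots,I_k$. These labels are distinct, and the law of $(I_1,\dots,I_k)$ is proportional to
\begin{equation}\label{eq:rare}
G(M-Y)\prod_{i\le k}\lambda_i(I_i),\qquad G(j):=j!\,e_j(r_{k+1},\dots,r_n).
\end{equation}
Here $G(j)$ is the sum of $r_{i_1}\cdots r_{i_j}$ over ordered tuples of distinct indices greater than $k$. Summing over the last index gives $(S-j+1)G(j-1)\le G(j)\le SG(j-1)$. Therefore
\begin{equation}\label{eq:G}
\frac1S\le\frac{G(j-1)}{G(j)}\le\frac2S\qquad\text{for }1\le j\le M.
\end{equation}
In particular, for $i\le k$ and each rare ball $b$,
\begin{equation}\label{eq:rareupper}
\PP(I_i=b\mid I_j,\ j\in[k]\setminus\{i\})\le2\lambda_i(b)/S.
\end{equation}

\emph{Step 2: the case $c<8$.} Use one rare letter, with weight $v_j:=\min(w_j,w_2)$ in position $j\le k$. Put $R=\sum_{j\le k}v_j$, so that $\Psi/3\le R\le2\Psi$. Take $M=\lfloor S/(4R)\rfloor\ge2$. Every $v_j$ is at most $R/2$, and so $\eta:=R^2/e_2(v)\le4$.

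Let $p_y=\PP(Y=y)$. Let $q_y$ be the probability of exactly $y$ rare letters under a mixture $Q$. For a single weighted i.i.d.\ law, $q_y$ is proportional to $e_y(v)\mu(1)^y\mu(0)^{k-y}$, so $q_1^2=\eta q_0q_2$. By the Cauchy--Schwarz inequality, every mixture satisfies $q_1^2\le\eta q_0q_2$. Hence
\begin{equation}\label{eq:det}
10\,d_k(P_n)\ge p_1^2-\eta p_0p_2.
\end{equation}
By \eqref{eq:rare}, $p_y$ is proportional to $e_y(v)\,e_{M-y}(r_{k+1},\dots,r_n)$. Newton's inequality $e_Me_{M-2}\le(1-1/M)e_{M-1}^2$ shows that the right side of \eqref{eq:det} is at least $p_1^2/M$. By \eqref{eq:rareupper}, $p_0\ge1-2RM/S\ge1/2$. By \eqref{eq:G}, $p_1/p_0\ge RM/S\ge1/8$. Thus
\[
d_k(P_n)\ge\frac1{2560M}\ge\frac R{640S}\ge\frac{\Psi}{1920S}.
\]

\emph{Step 3: the construction for $c\ge8$.} Let $T\ge1$ be the largest integer with $2^T\le\min(k,\sqrt{c/2})$. Partition $[k]$ into blocks $J_1,\dots,J_T$, putting $j$ in $J_s$ for $s=\min\{T,\max(1,\lceil\log_2j\rceil)\}$. Define
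\[
v_j:=\min(w_j,w_{2^s})\ \text{ for }j\in J_s,\qquad R_s:=\sum_{j\in J_s}v_j,\qquad\Phi:=\sum_{s=1}^T2^sR_s .
\]
The block $J_s$ contains $\max(2,2^{s-1})$ indices $j\le2^s$, and $v_j=w_{2^s}$ for each of them. So
\begin{equation}\label{eq:flat}
v_j\le w_{2^s}\le\frac{R_s}{\max(2,2^{s-1})}\qquad\text{for }j\in J_s.
\end{equation}
We claim that
\begin{equation}\label{eq:PhiPsi}
\Psi/5\le\Phi\le4\Psi .
\end{equation}
The term $j=2$ of $\Psi$ is at most $R_1$. For $1\le s<T$, the terms $2^s<j\le2^{s+1}$ add up to at most $2^{2s+1}w_{2^s}\le4\cdot2^sR_s$. The terms $j>2^T$ add up to at most $3\cdot2^TR_T$, since $\min(k,\sqrt c)\le3\cdot2^T$. This gives the first inequality. For the second, note that $2^s\le2\min(j-1,\sqrt c)$ for $j\in J_s\setminus\{1\}$, and that the index $1$ contributes $2w_2\le2\Psi$ to $\Phi$.

Call $s$ \emph{active} if $R_s\ge k/2$. The index $T$ is active, because $|J_T|\ge k/2$. The inactive indices contribute at most $2^Tk/2\le2^TR_T$ to $\Phi$. Hence
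\begin{equation}\label{eq:active}
\sum_{s\text{ active}}2^sR_s\ge\Phi/2 .
\end{equation}
From here to the end of Step 4, the indices $s$ and $u$ are active.

Put $\delta=1/100$, so that $\Phi\le\delta S$. Let $M_s$ be the power of two such that
\begin{equation}\label{eq:Ms}
M_s\le\frac{\delta2^sS}{R_s}<2M_s,\qquad\text{and let}\quad c_s:=\min(M_s,2^{T+s}).
\end{equation}
Since $2^sR_s\le\delta S$, we have $M_s\ge c_s\ge4^s$. Also, $c_s$ divides $M_s$.

For each $s$, take a class $B_s$ of $c_s$ rare letters, and put $M_s/c_s$ balls of each of these letters in the urn. Let $B_0=\{0\}$. For $j\le k$, set $\lambda_j=v_j$ on $B_s$ if $j\in J_s$, and $\lambda_j=1$ in all other cases. The alphabet has at most $2^{2T+1}\le c$ letters. By \eqref{eq:flat} and \eqref{eq:Ms},
\begin{equation}\label{eq:mass}
M=\sum_sM_s\le\frac{\delta2^{T+1}S}{k/2}\le4\delta S,\qquad v_jM_s\le2\delta S\quad\text{for }j\in J_s.
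\end{equation}
So Step 1 applies.

\emph{Step 4: the collision test.} Use the notation of Lemma \ref{lem:test}. Under $P_n$, given the classes of $X_1,\dots,X_k$, the balls drawn from the different classes form independent uniform samples without replacement. The conditional probability of $D$ is therefore
\[
\prod_s\frac{(c_s)_{Y_s}(M_s/c_s)^{Y_s}}{(M_s)_{Y_s}}=\pi\prod_s\frac{M_s^{Y_s}}{(M_s)_{Y_s}}\ge\pi\Big(1+\sum_s\frac1{M_s}\binom{Y_s}2\Big).
\]
The function $1_D-\pi$ takes values in $[-1,1]$. By Lemma \ref{lem:test}, it has nonpositive mean under every mixture. Thus
\begin{equation}\label{eq:witness}
2\,d_k(P_n)\ge\sum_s\frac1{M_s}\E\Big[\pi\binom{Y_s}2\Big].
\end{equation}

We have $2M_u(R_u+k)/S\le6M_uR_u/S\le6\delta2^u$. So \eqref{eq:rareupper} gives $\E Y_u\le6\delta2^u$ and $\E\binom{Y_u}2\le18\delta^24^u$. By \eqref{eq:Ms},
\begin{equation}\label{eq:budget}
\sum_u\frac1{c_u}\E\binom{Y_u}2\le18\delta^2\sum_u\Big(2^{u-T}+\frac{2\cdot2^uR_u}{\delta S}\Big)\le72\delta^2.
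\end{equation}

Fix $s$ and two indices $i<j$ in $J_s$. Let $Y'_u$ be the number of coordinates in $[k]\setminus\{i,j\}$ that fall in $B_u$, and put
\[
W:=\frac1{c_s}\binom{Y'_s+2}2+\sum_{u\ne s}\frac1{c_u}\binom{Y'_u}2 .
\]
From $\binom{y+2}2=1+2y+\binom y2$, $c_s\ge4^s$ and \eqref{eq:budget}, we get $\E W\le\frac14+6\delta+72\delta^2<\frac13$. By Markov's inequality, $\PP(W\le1/2)\ge1/3$.

Condition on the labels in $[k]\setminus\{i,j\}$, and suppose that $W\le1/2$. Then $Y'_s+1\le M_s/2$, so at least $M_s^2/4$ ordered pairs of distinct balls of class $B_s$ are available for $(I_i,I_j)$. Scale the weights \eqref{eq:rare} so that $(I_i,I_j)=(0,0)$ has weight $1$. By \eqref{eq:G}, each of these pairs has weight at least $v_iv_j/S^2$. By \eqref{eq:G} and \eqref{eq:mass}, the total weight of all values of $(I_i,I_j)$ is at most $(1+12\delta)^2\le2$. So $X_i,X_j\in B_s$ with conditional probability at least $v_iv_jM_s^2/(8S^2)$. In that case $\pi\ge1-W\ge1/2$, by the union bound for the birthday problem. Hence
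\[
\E\big[\pi\,1(X_i,X_j\in B_s)\big]\ge\frac{v_iv_jM_s^2}{48S^2}.
\]
By \eqref{eq:flat}, the sum of $v_iv_j$ over $i<j$ in $J_s$ is at least $R_s^2/4$. Insert this in \eqref{eq:witness}, and use \eqref{eq:Ms}, \eqref{eq:active} and \eqref{eq:PhiPsi}:
\[
d_k(P_n)\ge\sum_s\frac{M_sR_s^2}{384S^2}\ge\frac\delta{768S}\sum_s2^sR_s\ge\frac{\delta\Psi}{7680S}.
\]
This proves \eqref{eq:small}.

\emph{Step 5: the case $\Psi>S/400$.} Replace each $r_i$ by $r_i+t(1-r_i)$, and let $t$ increase from $0$ to $1$. This does not increase $\Delta_{c,k}$. If $\Psi/S$ equals $1/400$ for some $t$, we are done by \eqref{eq:small}. Otherwise it suffices to treat $r_i\equiv1$ under the assumption
\[
\frac{\psi_k}{n-k}>\frac1{400},\qquad\text{where }\psi_k:=\sum_{j=2}^k\min(j-1,\sqrt c).
\]
If $n\ge402$, let $k'$ be the largest index in $\{2,\dots,k-1\}$ with $\psi_{k'}/(n-k')\le1/400$. Since $\psi_{k'+1}\le3\psi_{k'}$ and $n-k'-1\ge(n-k')/2$, this ratio is at least $1/2400$. Then \eqref{eq:small} gives $\Delta_{c,k}\ge\Delta_{c,k'}\ge10^{-10}$.

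If $n<402$, take the binary urn with a single one. The inequality \eqref{eq:det} for two coordinates, with $p_1=2/n$ and $p_2=0$, gives $\Delta_{c,k}\ge\Delta_{2,2}\ge2/(5n^2)\ge10^{-10}$.
\end{proof}

We add two remarks. First, the smallest ratio $r_1$ does not appear in $\Psi$. So one of the first $k$ weights may be arbitrarily uneven without changing the order of the worst-case error, on any alphabet.

Second, for $c\ge3$ the lower bound persists, with half the constant, if equality is required in \eqref{eq:ratio}. To see this, take the example on at most $c-1$ letters. Add one letter that is absent from the urn, and give it weight $r_i\sup\lambda_i$ in position $i$. Conditioning a mixture on the absence of this letter gives a mixture on the old alphabet, which is at least as close to $P_k$.

The examples also exist for infinite sequences. Call a law on $\mathcal X^\infty$ $\lambda$-exchangeable if each marginal $P_n$ is $(\lambda_1,\dots,\lambda_n)$-exchangeable. Define $\Delta_{c,k}(r)$ for $r\in(0,1]^\infty$ as in Definition \ref{def}. The next result measures how badly de Finetti's theorem can fail when $\sum_ir_i<\infty$. A law with a single rare ball was used in \cite[Example 1]{BCRT24} to show that it can fail.

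\begin{corollary}\label{cor:inf}
For $k\ge2$, $2\le c\le\infty$ and $r\in(0,1]^\infty$ with $r_1\le\dots\le r_k$, the bounds \eqref{eq:main} hold with $S=\sum_{i=k+1}^\infty r_i$ and $\Psi/\infty=0$.
\end{corollary}
\begin{proof}
For the upper bound, apply Theorem \ref{thm:upper} to $P_n$ and let $n\to\infty$.

For the lower bound, we may assume $S<\infty$. If $S<400\Psi$, increase finitely many $r_i$ with $i>k$ until $S=400\Psi$. Now place the $M$ rare balls of Step 1 at distinct positions $i_1,\dots,i_M\ge1$, with probability proportional to $\prod_b\lambda_{i_b}(b)$, and put zeros elsewhere. The total weight is finite because $S<\infty$. The law is $\lambda$-exchangeable, since $P_n(x)/\prod_{i\le n}\lambda_i(x_i)$ depends only on the letter counts of $x$. Formulas \eqref{eq:rare} and \eqref{eq:G} hold with $n=\infty$, and Newton's inequality passes to the limit. So Steps 2--4 apply unchanged.
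\end{proof}

\section{The sharp constant}\label{sc5}

In this section the alphabet is unrestricted. To find the constant, we keep all $n$ coordinates instead of thinning, and estimate the permanents in the urn law.

\begin{theorem}\label{thm:sharp}
Let $\alpha,\beta\in(0,1]$ and $\kappa=(1+\alpha\beta)^2/(4\alpha\beta)$. Let $2\le k\le n<\infty$, with $r_i=\alpha$ for $i\le k$ and $r_i=\beta$ for $i>k$. Then
\[
\Big|\Delta_{\infty,k}(r)-\big(1-e^{-\kappa k^2/(2n)}\big)\Big|\le C\,\frac{k^{3/2}}n,
\]
where $C$ depends only on $\alpha$ and $\beta$.
\end{theorem}

For a positive $m\times(m+1)$ matrix $A=(a_{ix})$, let $A^x$ be $A$ without column $x$. Let $A_{i,x}$ be $A$ without row $i$ and column $x$. Define a probability vector on the columns by
\[
h_A(x):=\frac{\per A^x}{\sum_y\per A^y},
\]
where the empty matrix has permanent $1$. We need to know that $h_A$ is stable under deletions. The proof follows the correlation decay method for matchings \cite{BGKNT07,GK10}. See \cite{McC} for related asymptotics of permanents.

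\begin{lemma}\label{lem:cavity}
Let $m\ge1$, and let the entries of $A$ lie in $[\beta,1]$. Then $h_A(x)\ge\beta h_A(y)$ for all columns $x,y$. Moreover, for all rows $i$ and all columns $x\ne y$,
\[
\Big|\log\frac{h_A(y)}{h_{A_{i,x}}(y)}\Big|\le\frac{C_\beta}m,
\]
where $C_\beta$ depends only on $\beta$.
\end{lemma}
\begin{proof}
Up to the order of the columns, $A^x$ and $A^y$ differ in one column. This gives the first claim, and hence
\begin{equation}\label{eq:hbound}
\frac{\beta}{m+1}\le h_A\le\frac1{\beta(m+1)}.
\end{equation}
Expanding along column $y$, and along any row $l$, we find
\[
\sum_{z\ne y}\per A^z=\sum_la_{ly}\sum_{z\ne y}\per(A_{l,y})^z,\qquad\per A^y=\sum_{z\ne y}a_{lz}\per(A_{l,y})^z.
\]
Dividing gives the recursion
\begin{equation}\label{eq:cavity}
\frac1{h_A(y)}=1+\sum_l\frac{a_{ly}}{\xi_l},\qquad\xi_l:=\sum_{z\ne y}a_{lz}\,h_{A_{l,y}}(z)\in[\beta,1].
\end{equation}

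Let $1+\rho_m$ be the supremum of $h_A(y)/h_{A_{i,x}}(y)$ and its reciprocal, over all choices of $A,i,x,y$ with $m$ rows. It is at most $2/\beta^2$ by \eqref{eq:hbound}. Let $m\ge2$. For $l\ne i$, let $\xi'_l$ be the quantity in \eqref{eq:cavity} for the matrix $A_{i,x}$. Since $(A_{i,x})_{l,y}=(A_{l,y})_{i,x}$ and $0\le a_{lz}-\beta\le1$,
\[
\xi'_l-\beta\le(1+\rho_{m-1})(\xi_l-\beta),\qquad
\xi_l-\beta\le(1+\rho_{m-1})(\xi'_l-\beta)+\frac1{\beta m}.
\]
The last term accounts for the column $z=x$. As $\xi-\beta\le(1-\beta)\xi$ for $\xi\le1$, it follows that
\[
\max\Big(\frac{\xi_l}{\xi'_l},\frac{\xi'_l}{\xi_l}\Big)\le1+(1-\beta)\rho_{m-1}+\frac1{\beta^2m}.
\]
The term $l=i$ of \eqref{eq:cavity} is at most $1/\beta$, while $1/h_{A_{i,x}}(y)\ge\beta m$. Comparing the recursions for $A$ and $A_{i,x}$, we obtain
\[
\rho_m\le(1-\beta)\rho_{m-1}+\frac2{\beta^2m}.
\]
For large $m$ this gives $m\rho_m\le(1-\beta/2)(m-1)\rho_{m-1}+2/\beta^2$. So $m\rho_m$ is bounded.
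\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Write $t=\alpha\beta$ and $\tau=e^{-\kappa k^2/(2n)}$. Constants may depend on $\alpha$ and $\beta$, and may change from line to line. We may assume $k^{3/2}\le\varepsilon n$ for a small constant $\varepsilon>0$, since otherwise the claim is trivial.

\emph{Step 1: the approximating law.} Normalize so that $\sup\lambda_i=1$, and fix an urn $x_1,\dots,x_n$. Let $D\subset[n]^k$ be the set of tuples with distinct entries. The law $P$ of the labels of the first $k$ balls is supported on $D$, and
\[
P(j_1,\dots,j_k)\propto H(\{j_1,\dots,j_k\})\prod_{i\le k}\lambda_i(x_{j_i}),\qquad H(J):=\per\big(\lambda_l(x_j)\big)_{l>k,\,j\notin J}.
\]
Let $A$ be the $(n-1)\times n$ matrix made of the rows $(\lambda_l(x_j))_{j\le n}$, $l>k$, and of $k-1$ rows of ones. Put $\mu=h_A$. Let $Q=\otimes_{i\le k}q_i$, where $q_i(j)$ is proportional to $\lambda_i(x_j)\mu(j)$. On passing from labels to letters, $Q$ becomes a weighted i.i.d.\ law. So it suffices to bound $|P-Q|_{TV}$.

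Let $K\subset[n]$ have $k-1$ elements. Delete from $A$ the rows of ones and the columns in $K$, one pair at a time, and call the result $A_K$. By Lemma \ref{lem:cavity}, $|\log(h_{A_K}(j)/\mu(j))|\le Ck/n$ for $j\notin K$. As a function of $j$, $H(K\cup\{j\})$ is proportional to $h_{A_K}(j)$. Hence
\[
F(J):=\log H(J)-\sum_{j\in J}\log\mu(j)
\]
changes by at most $\gamma:=Ck/n$ when one element of $J$ is replaced.

Thus $F$, viewed as a function on $D$, is $\gamma$-Lipschitz for the Hamming distance $d_H$. Extend it to $[n]^k$ by $F(z)=\min_{z'\in D}\{F(z')+\gamma d_H(z,z')\}$, which is again $\gamma$-Lipschitz. Subtract a constant so that $\E_QF=0$. With $\sigma^2=k\gamma^2$, the bounded differences estimates \cite[Sections 3.2 and 6.1]{BLM13} give $\E_QF^2\le\sigma^2$ and $\E_Qe^F\le e^{\sigma^2}$. Therefore
\[
\frac{dP}{dQ}=\frac{1_De^F}{\E_Q[1_De^F]}\ge1_De^{F-\sigma^2}.
\]
Since $\min(1,e^z)\ge1-|z|$, we get
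\begin{equation}\label{eq:PQ}
|P-Q|_{TV}=1-\E_Q\min\Big(1,\frac{dP}{dQ}\Big)\le1-Q(D)+\sigma+\sigma^2 .
\end{equation}
Here $\sigma+\sigma^2\le Ck^{3/2}/n$.

\emph{Step 2: the collision probability.} By Lemma \ref{lem:cavity}, the values of $q_i$ lie in $[tb,b]$, where $b=\max q_i$. In particular, $t/n\le q_i\le1/(tn)$. Summing the inequalities $(q_i(j)-tb)(b-q_i(j))\ge0$ gives the Kantorovich-type bound
\[
\sum_jq_i(j)^2\le(1+t)b-ntb^2\le\frac\kappa n.
\]
So the expected number $\Lambda$ of pairs of equal labels under $Q$ satisfies
\[
\binom k2\frac tn\le\Lambda\le\frac{\kappa k^2}{2n}.
\]

We use the following form of \cite[Theorem 1]{AGG89}. Suppose that each of finitely many events is independent of the family of events outside its neighbourhood, and that their probabilities sum to $\Lambda$. Then the probability that none occurs is within $(b_1+b_2)/\Lambda$ of $e^{-\Lambda}$. Here $b_1$ is the sum of $\PP(E)\PP(E')$ over ordered pairs of neighbours, including $E=E'$, and $b_2$ is the sum of $\PP(E\cap E')$ over ordered pairs of distinct neighbours.

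Apply this to the collision events, two of which are neighbours if they share a coordinate. Then $b_1,b_2\le k^3/(tn)^2$, and so $Q(D)\ge\tau-Ck/n$. With \eqref{eq:PQ}, this proves the upper bound.

\emph{Step 3: the extremal urn.} Take $n$ letters and one ball of each. Split the letters into classes $B_1$ and $B_2$, of sizes $c_1=\lfloor tn/(1+t)\rfloor$ and $c_2=n-c_1$. Both sizes exceed $2k$ if $\varepsilon$ is small. On $(B_1,B_2)$, let $\lambda_i$ take the values $(1,\alpha)$ for $i\le k$, and $(\beta,1)$ for $i>k$. Use the notation of Lemma \ref{lem:test}, with $B_0=\emptyset$.

A permutation has weight $\alpha^{k-Y_1}\beta^{c_1-Y_1}$, which is proportional to $t^{k-Y_1}$. So $P_k$ is a weighted sample without replacement in which every coordinate has weights $(1,t)$. Since $|c_1-tc_2|\le2$, each of the $k$ coordinates falls in $B_1$ with probability $1/2+O(k/n)$, given the others. By Lemma \ref{lem:var} and $k^{3/2}\le n$,
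\begin{equation}\label{eq:Yconc}
\E|Y_1-k/2|\le\sqrt k+Ck^2/n\le C\sqrt k.
\end{equation}
Next, $1/c_1+1/c_2=4\kappa/n+O(n^{-2})$. It follows that
\begin{equation}\label{eq:pi}
0<\pi\le\exp\Big(-\frac1{c_1}\binom{Y_1}2-\frac1{c_2}\binom{k-Y_1}2\Big)\le\tau\exp\Big(\frac{Ck}n\big(1+|Y_1-k/2|\big)\Big).
\end{equation}
Let $g=\min(1,\tau/\pi)$. By Lemma \ref{lem:test}, the $[0,1]$-valued function $1_Dg$ has mean at most $\tau$ under every mixture of weighted i.i.d.\ laws. Under $P_k$ the event $D$ is certain, and \eqref{eq:Yconc} and \eqref{eq:pi} give $\E g\ge1-Ck^{3/2}/n$. Hence $d_k(P_n)\ge1-\tau-Ck^{3/2}/n$.
\end{proof}

Fix $\alpha$ and $\beta$, and let $k\to\infty$. If $k/\sqrt n\to a\in(0,\infty)$, the worst-case error tends to $1-e^{-\kappa a^2/2}$. If $k=o(\sqrt n)$, it is asymptotic to $\kappa k^2/(2n)$, whereas \eqref{eq:tang} is asymptotic to $k^2/(2\alpha\beta n)$. In both regimes, the worst weights have the same effect as shortening an exchangeable sequence from length $n$ to length $n/\kappa$. We do not know the sharp constant for general sequences of ratios, or for weighted sequences on a fixed finite alphabet.

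\end{document}
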